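# The Limits of Testing for Strict Twice Epi-Differentiability in Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strict twice epi-differentiability is studied at stationary points of functions $g\circ F$ with $g$ polyhedral and $F$ of class $\mathcal C^2$, under the basic constraint qualification and without nondegeneracy. The best necessary condition and the best sufficient condition expressible through $g$ and the first two derivatives of $F$ at the point are determined. For maxima of strongly convex quadratics with rational coefficients, at a minimizer with strict complementarity, both conditions can be checked in polynomial time. The property itself, which there means strict differentiability of the proximal mapping, is complete for the universal theory of the reals, even when the multiplier set is a line segment. It remains coNP-hard if in addition the critical subspace is a plane. Ordinary differentiability of the proximal mapping at the minimizer is coNP-complete when the multiplier set is unrestricted.

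## 1 Introduction

A problem of nonlinear programming can be regularized by passing to the Moreau envelope of its essential objective function. For Newton-type methods one would like the envelope to have a Hessian that behaves continuously at the solution. When the active gradients are independent, strict complementarity decides the matter. When they are dependent, the envelope may or may not be that smooth, and one wants a test that tells which.

We take up this question in the composite format of Poliquin and Rockafellar [18],

$$(\mathcal P)\qquad \text{minimize } f(x):=g(F(x)) \text{ over } x\in\mathbb R^n,$$

where $F:\mathbb R^n\to\mathbb R^m$ is $\mathcal C^2$ and $g$ is proper, convex and polyhedral. We work at a stationary point $\bar x$ satisfying the constraint qualification

$$N_{\operatorname{dom}g}(F(\bar x))\cap\ker\nabla F(\bar x)^T=\{0\}.\tag{CQ}$$

When $\bar x$ is optimal and $\lambda>0$ is small, the proximal mapping

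$$P_\lambda(x):=\operatorname*{argmin}_{x'}\Big\{f(x')+\frac1{2\lambda}|x'-x|^2\Big\}$$

is strictly differentiable at $\bar x$ exactly when $f$ is strictly twice epi-differentiable at $\bar x$ for the subgradient $0$ [18, Thm. 5.4]. Sufficient conditions based on independent gradients appear in [18, Props. 4.10, 4.13]. They yield the property at all nearby points too, and the authors comment on the difficulty of finding a tractable condition that yields less. Our aim is to find out how far such conditions can be taken.

Section 2 sets out the properties to be tested. In Section 3 we give a necessary condition (N) and a sufficient condition (N⁺) that involve only $g$, $F(\bar x)$ and the first two derivatives of $F$ at $\bar x$. We then show that neither can be improved. Whenever (N) holds and (N⁺) fails, two $\mathcal C^\infty$ mappings with these derivatives, and with the same Taylor series, give opposite answers. It also follows that every sufficient condition on these data forces the property at all nearby points.

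Sections 4 and 5 concern maxima of strongly convex quadratics, at a minimizer where $0\in\operatorname{ri}\partial f(\bar x)$. Here the derivatives at $\bar x$ determine $f$, so an exact criterion exists in principle. We show that a single affine dependence among the active gradients already makes it intractable.

- In families depending affinely on a parameter in a cube, the parameters for which the property holds can form any semialgebraic subset of the cube.
- Any exact criterion by polynomial inequalities in the data needs degree exponential in $n$.
- For rational data, deciding the property is complete for the universal theory of the reals. It is still coNP-hard when the critical subspace has dimension two.

By contrast, (N) and (N⁺) can be checked for these functions in polynomial time. The necessary condition in [18, Thm. 4.7], that the second epi-derivative be generalized quadratic, is weaker than (N). We show that it is nevertheless coNP-complete when the number of dependences is unrestricted.

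The closest earlier work is that of Hang and Sarabi [8], who characterized strict twice epi-differentiability in $(\mathcal P)$ by the relative interior condition when $\nabla F(\bar x)^T$ is one-to-one on $\partial g(F(\bar x))$. We refer to this as the nondegenerate case. Partly smooth and decomposable functions are treated in [9] and [14], and piecewise smoothness of $P_\lambda$ under a constraint qualification in [11]. Gfrerer [6] gives general characterizations through generalized derivatives of $\partial f$; our lower bounds apply to any procedure for checking them. Wang, Ma and Fattahi [23] recently found a second-order obstruction to active manifolds, stated through a stratification. Corollary 3.6 identifies all obstructions that depend only on derivatives up to order two at the point. That such derivatives need not determine a related property, tilt stability, was shown by Gfrerer and Mordukhovich [7]. Our main reduction starts from local optimality, whose hardness goes back to Murty and Kabadi [13]. Other borrowed devices are credited where they occur.

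## 2 Second-order properties and active manifolds

Throughout, (CQ) holds and $0\in\partial f(\bar x)$. After translations we may suppose that $\bar x=0$, $F(0)=0$ and $g(0)=0$. Write

$$F(x)=Ax+\tfrac12Q(x)+o(|x|^2),$$

where the components of $Q$ are quadratic forms. We call $(g,A,Q)$ the *second-order data*. Put

$$K:=\partial g(0),\qquad K(p):=\operatorname*{argmax}_{y\in K}\langle y,p\rangle .$$

For $p$ near $0$, polyhedrality gives $g(p)=\sup_{y\in K}\langle y,p\rangle$ and $\partial g(p)=K(p)$. Let

$$V:=\operatorname{span}A^TK,\qquad U:=V^\perp,\qquad d:=\dim U,$$

and let $\operatorname{pr}_V$ and $\operatorname{pr}_U$ be the orthogonal projections. For $u\in U$ the vector $Au$ is orthogonal to $K$, so

$$K(p+Au)=K(p).\tag{2.1}$$

We use the following facts from [18, Thms. 3.1, 3.2]. For $x$ near $0$ one has $\partial f(x)=\nabla F(x)^TK(F(x))$, all subgradients are regular, and $f$ is continuous along $\operatorname{gph}\partial f$. For $v\in\partial f(x)$ the multiplier sets

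$$Y(x,v):=\{y\in K(F(x))\mid \nabla F(x)^Ty=v\}$$

are locally bounded polytopes. The second epi-derivative exists and equals

$$f''_{x,v}(\xi)=\max_{y\in Y(x,v)}\langle\xi,\nabla^2(yF)(x)\xi\rangle+\delta_{\Xi(x,v)}(\xi),\qquad \Xi(x,v):=N_{\partial f(x)}(v),\tag{2.2}$$

where $yF=\langle y,F(\cdot)\rangle$. The mapping $\partial f$ is proto-differentiable, with proto-derivative $\partial(\frac12f''_{x,v})$.

We also use [18, Lemma 4.4], which we call the *dominance lemma*: if the maximum of finitely many quadratic forms on a subspace is a quadratic form, then one of them attains the maximum everywhere on that subspace.

Recall that $f$ is *strictly twice epi-differentiable* at $x$ for $v$ if the functions

$$\xi\mapsto\frac{f(x'+t\xi)-f(x')-t\langle v',\xi\rangle}{t^2/2}$$

epi-converge as $t\searrow0$ and $(x',v')\to(x,v)$ in $\operatorname{gph}\partial f$. Since $f$ is strongly amenable, two more facts hold near $(0,0)$. The set $\operatorname{gph}\partial f$ is an $n$-dimensional Lipschitz manifold [19, Prop. 2.5, Thm. 4.7]. Strict twice epi-differentiability is equivalent to strict proto-differentiability of $\partial f$, that is, to convergence of the sets $[\operatorname{gph}\partial f-(x',v')]/t$ in the same limit [20, Cor. 4.3].

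**Definition 2.1.** *We consider the following properties of $f$.*

- **(D)** *$f''_{0,0}$ is generalized quadratic, i.e., a quadratic form plus the indicator of a subspace.*
- **(S)** *$f$ is strictly twice epi-differentiable at $0$ for $0$.*
- **(C)** *$f$ is strictly twice epi-differentiable at $x$ for $v$, for all $(x,v)\in\operatorname{gph}\partial f$ near $(0,0)$.*
- **(M)** *There is a $\mathcal C^2$ manifold $M$ through $0$ such that $f|_M$ is finite and $\mathcal C^2$, and $x\in M$ for all $(x,v)\in\operatorname{gph}\partial f$ near $(0,0)$.*

The manifold in (M) is an active, or identifiable, manifold in the sense of [4]. When $f$ is convex, $P_\lambda$ is Lipschitz and its graph is the image of $\operatorname{gph}\partial f$ under a linear isomorphism. Then for any $\lambda>0$, properties (D), (S) and (C) say respectively that $P_\lambda$ is differentiable at $0$, strictly differentiable at $0$, and $\mathcal C^1$ near $0$; see [18, Thm. 4.6] and [6, Cor. 2.8, Lemma 2.9].

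The implications in the next lemma are known, cf. [9], [18].

**Lemma 2.2.** *One has* (M) ⇒ (C) ⇒ (S) ⇒ (D). *Under* (S), *$0\in\operatorname{ri}\partial f(0)$, and $\Xi(x,v)\to U$ as $(x,v)\to(0,0)$ in $\operatorname{gph}\partial f$.*

**Proof.** For a $\mathcal C^2$ manifold $M$ on which $f$ is $\mathcal C^2$, the set

$$\Lambda:=\{(x,v)\mid x\in M,\ \langle v,\cdot\rangle \text{ agrees on } T_xM \text{ with the differential of } f|_M\}$$

is an $n$-dimensional $\mathcal C^1$ manifold. Under (M), regularity of subgradients gives $\operatorname{gph}\partial f\subset\Lambda$ near $(0,0)$. By invariance of domain the two sets coincide near $(0,0)$. Hence $\partial f$ is strictly proto-differentiable there, and (C) holds. The second implication is trivial and the third is in [18, Thm. 4.7].

Under (S) the cone $\Xi(0,0)$ is therefore a subspace, so $0\in\operatorname{ri}\partial f(0)$ and $\Xi(0,0)=U$. Epi-convergence is metrizable, so we may let $t\searrow0$ first in the definition of (S). This shows that $f''_{x,v}$ epi-converges to $f''_{0,0}$. By (2.2), $|f''_{x,v}(\xi)|\le c|\xi|^2$ on $\Xi(x,v)$, with $c$ independent of $(x,v)$ near $(0,0)$. Consequently the domains converge too. □

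**Lemma 2.3.** *Let $M$ be a $\mathcal C^2$ manifold through $0$ with $T_0M=U$. Let $\Phi\subset K$ be a convex set such that $A^T\Phi$ is a neighborhood of $0$ in $V$. If $\Phi\subset K(F(x))$ for all $x\in M$ near $0$, then* (M) *holds.*

**Proof.** For $y\in\Phi$ we have $f=yF$ on $M$ near $0$. Thus $f|_M$ is $\mathcal C^2$ there, and $(x,\nabla F(x)^Ty)$ belongs to both $\Lambda$ and $\operatorname{gph}\partial f$.

Choose a simplex in $\Phi$ that $A^T$ maps onto a neighborhood of $0$ in $V$. For all $x$ near $0$, its image under $\operatorname{pr}_V\nabla F(x)^T$ contains a fixed neighborhood of $0$ in $V$. The fiber of $\Lambda$ over $x\in M$ is a translate of the normal space to $M$, on which $\operatorname{pr}_V$ is one-to-one for $x$ near $0$. Hence every $(x,v)\in\Lambda$ near $(0,0)$ has the form $(x,\nabla F(x)^Ty)$ with $y\in\Phi$.

So $\Lambda\subset\operatorname{gph}\partial f$ near $(0,0)$. Invariance of domain gives local equality, and (M) follows. □

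## 3 Conditions on second-order data

The conditions in this section come from keeping $x=0$ in (2.2) and varying the subgradient.

**Definition 3.1.** *Condition* **(N)** *holds if $0\in\operatorname{ri}\partial f(0)$ and there are a quadratic form $\alpha$ on $U$ and a homogeneous quadratic mapping $\eta:U\to V$ such that, for all $w$ in a neighborhood of $0$ in $V$,*

$$f''_{0,w}(\xi)=\alpha(\xi)-\langle w,\eta(\xi)\rangle\quad\text{for all }\xi\in U.$$

*Condition* **(N⁺)** *holds if, in addition, for each nonzero $\xi\in U$ the function $y\mapsto\langle y,Q(\xi)\rangle$ has only one maximizer on $Y(0,0)$.*

Both conditions depend only on the second-order data, and (N) implies (D). In the nondegenerate case with $0\in\operatorname{ri}\partial f(0)$, the set $Y(0,w)$ is a single point depending affinely on $w$, so (N⁺) holds.

**Example 3.2.** *On $\mathbb R^2$ let $f(u,z)=\max\{z,-z,h(u)\}$, where $h$ is $\mathcal C^2$ and $h(0)=h'(0)=0$. The active gradients are affinely dependent, and* (D) *always holds. Condition* (N) *holds exactly when $h''(0)\le0$, and* (N⁺) *exactly when $h''(0)<0$.*

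**Detail.** Here $U$ is the $u$-axis. For the subgradient $(0,w)$ with $|w|<1$, the multiplier of $h$ ranges over $[0,1-|w|]$. The second epi-derivative on $U$ is therefore $(1-|w|)\max\{h''(0),0\}\,\xi^2$. □

Given any $\alpha$ and $\eta$ of the type in Definition 3.1, define for $\xi\in U$ and $y\in K$

$$R(\xi):=A\eta(\xi)+Q(\xi),\qquad r_y(\xi):=\alpha(\xi)-\langle y,R(\xi)\rangle,\qquad \Phi:=\{y\in K\mid r_y\equiv0\}.$$

**Lemma 3.3.** *Condition* (N) *holds with $\alpha$ and $\eta$ if and only if every $r_y$ with $y\in K$ is positive semidefinite and $A^T\Phi$ is a neighborhood of $0$ in $V$. In that case $\Phi$ is a face of $K$ and*

$$K(R(\xi))=\{y\in K\mid r_y(\xi)=0\}\supset\Phi .\tag{3.1}$$

*Moreover,* (N⁺) *then holds if and only if $\dim K(R(\xi))=\dim V$ for all nonzero $\xi\in U$, and this forces $K(R(\xi))=\Phi$ for such $\xi$.*

**Proof.** For $w\in\partial f(0)$ and $\xi\in U$, formula (2.2) reads

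$$f''_{0,w}(\xi)=\alpha(\xi)-\langle w,\eta(\xi)\rangle-\min_{y\in Y(0,w)}r_y(\xi).$$

This proves the "if" part. Conversely, under (N) the minimum vanishes for all $\xi\in U$ when $w$ is small. The dominance lemma, applied to the vertices of $Y(0,w)$, then gives a point of $\Phi$ in $Y(0,w)$. Take $\hat y\in\Phi\cap Y(0,0)$ and any $y\in K$. For small $\varepsilon>0$ the point $y'=(1-\varepsilon)\hat y+\varepsilon y$ has $A^Ty'$ small, so $\varepsilon r_y=r_{y'}\ge0$.

Formula (3.1) follows. The set $\Phi$ is the intersection of the faces $K(R(\xi))$, hence a face.

The set of maximizers in (N⁺) is $K(R(\xi))\cap\ker A^T$. Since $0$ is interior to $A^TK(R(\xi))$ in $V$, this set meets $\operatorname{ri}K(R(\xi))$. Its dimension is therefore $\dim K(R(\xi))-\dim V$. When this number is zero, the face $\Phi$, which has dimension at least $\dim V$, must be all of $K(R(\xi))$. □

**Theorem 3.4.** *Let $f=g\circ F$ with $F$ of class $\mathcal C^2$ and $g$ polyhedral, and let $0$ be a stationary point satisfying* (CQ). *Then*

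$$(\mathrm N^+)\Rightarrow(\mathrm M)\Rightarrow(\mathrm C)\Rightarrow(\mathrm S)\Rightarrow(\mathrm N)\Rightarrow(\mathrm D).$$

**Proof.** Only the first and fourth implications remain to be shown.

*(N⁺) implies (M).* If $d=0$, apply Lemma 2.3 with $M=\{0\}$ and $\Phi=K$. Otherwise let $L$ be the subspace parallel to $\Phi$. By Lemma 3.3, $A^T$ maps $L$ isomorphically onto $V$. By the implicit function theorem,

$$M:=\{x\mid F(x)\perp L\}$$

has near $0$ the form $\{u+s(u)\mid u\in U\}$, where $s$ is $\mathcal C^2$ with values in $V$ and $s(u)=O(|u|^2)$. Since $R(u)\perp L$, expanding the equation for $M$ gives $s(u)=\frac12\eta(u)+o(|u|^2)$. Hence

$$F(u+s(u))-Au=\tfrac12R(u)+o(|u|^2),\tag{3.2}$$

and the left side lies in $L^\perp$.

Because $K$ is polyhedral, the cone $\{p\mid K(p)=\Phi\}$ is open relative to $L^\perp$. It contains the compact set $\{R(\xi)\mid\xi\in U,\ |\xi|=1\}$, and hence it contains the left side of (3.2) for small $u\ne0$. By (2.1), $\Phi\subset K(F(x))$ for $x\in M$ near $0$. Lemma 2.3 applies.

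*(S) implies (N).* By Lemma 2.2 there is a neighborhood $W$ of $(0,0)$ in $\operatorname{gph}\partial f$ on which $\Xi(x,v)\cap V=\{0\}$. For $(x,v)\in W$, the point $\operatorname{pr}_Vv$ is then interior to $\operatorname{pr}_V\partial f(x)$ relative to $V$.

The recession cone of $K$ is $N_{\operatorname{dom}g}(0)$, so (CQ) gives $|y|\le c(1+|A^Ty|)$ on $K$. Recall that $A^Ty\in V$. For small $x$, for $y\in K$ and for $v=\nabla F(x)^Ty$, it follows that

$$|y|\le2c(1+|\operatorname{pr}_Vv|),\qquad |\operatorname{pr}_Uv|\le c'|x||y| .$$

Thus there is an open ball $B$ about $0$ in $V$ such that, for small $x$, every $v\in\partial f(x)$ with $\operatorname{pr}_Vv\in B$ has $(x,v)\in W$. The corresponding multipliers are uniformly bounded. The set $B\cap\operatorname{pr}_V\partial f(x)$ is therefore open in $B$. It is also closed in $B$, because $\partial f(x)$ is polyhedral. We conclude that

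$$\text{for small }x,\text{ if }\operatorname{pr}_V\partial f(x)\text{ meets }B,\text{ then it contains }B.\tag{3.3}$$

Fix $\xi\in U$. By (D), the proto-derivative of $\partial f$ at $(0,0)$ has domain $U$. So there are pairs $(x_t,v_t)\in\operatorname{gph}\partial f$ with $x_t/t\to\xi$ and $v_t=O(t)$ as $t\searrow0$. Write $x_t=u_t+s_t$ with $u_t\in U$ and $s_t\in V$. For $y_t\in Y(x_t,v_t)$,

$$f(x_t)=\langle y_t,F(x_t)\rangle=\langle v_t,x_t\rangle+O(t^2)=O(t^2).$$

On the other hand, uniformly for $w\in B$ and $y\in Y(0,w)$,

$$f(x_t)\ge\langle y,F(x_t)\rangle=\langle w,s_t\rangle+O(t^2).$$

Hence $s_t=O(t^2)$. Along some sequence $t\searrow0$ we have $2s_t/t^2\to\zeta\in V$, and then

$$p_t:=2\,[F(x_t)-Au_t]/t^2\ \longrightarrow\ p:=A\zeta+Q(\xi).$$

Let $w\in B$. By (3.3) and (2.1) there are bounded $y'_t\in K(p_t)$ with $\operatorname{pr}_V\nabla F(x_t)^Ty'_t=w$. A cluster point lies in $K(p)\cap Y(0,w)$. Therefore

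$$f''_{0,w}(\xi)=\max_{y\in Y(0,w)}\langle y,p\rangle-\langle w,\zeta\rangle=\max_{y\in K}\langle y,p\rangle-\langle w,\zeta\rangle .$$

So $w\mapsto f''_{0,w}(\xi)$ is affine on $B$ for every $\xi\in U$.

In particular $f''_{0,w}+f''_{0,-w}=2f''_{0,0}$ on $U$, and the right side is a quadratic form. The left side is the maximum of $\langle y+y',Q(\cdot)\rangle$ over vertices $y$ of $Y(0,w)$ and $y'$ of $Y(0,-w)$. By the dominance lemma a single pair attains it everywhere on $U$, so $f''_{0,w}$ is itself a quadratic form on $U$. Together with the affine dependence on $w$, this is (N). □

We now show that the second-order data say nothing more.

**Theorem 3.5.** *Let the second-order data $(g,A,Q)$ satisfy* (CQ) *and* (N).

(a) *There is a polynomial mapping $F_0$ of degree at most four, with these data, such that $g\circ F_0$ has property* (M).

(b) *If* (N⁺) *fails, there is also a $\mathcal C^\infty$ mapping $F_1$, with the same Taylor series at $0$ as $F_0$, such that $g\circ F_1$ fails* (S).

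**Proof.** (a) Let $T(x)=Ax+\frac12Q(x)$, and define

$$E(u):=T\big(u+\tfrac12\eta(u)\big)-Au-\tfrac12R(u)\quad(u\in U),\qquad F_0(x):=T(x)-E(\operatorname{pr}_Ux).$$

The polynomial $E$ has only terms of degrees three and four, so $F_0$ has the given data. On $M:=\{u+\frac12\eta(u)\mid u\in U\}$ we have

$$F_0\big(u+\tfrac12\eta(u)\big)=Au+\tfrac12R(u).\tag{3.4}$$

By (2.1) and (3.1), Lemma 2.3 applies.

(b) By Lemma 3.3 there is a unit vector $\xi\in U$ such that the subspace $L$ parallel to $K(R(\xi))$ has dimension greater than $\dim V$. Choose a subspace $L_0\subset L$ that $A^T$ maps isomorphically onto $V$, and a unit vector $b\in L$ orthogonal to $L_0$. Put

$$F_1(x):=F_0(x)+\varphi(\langle\xi,x\rangle)\,b,\qquad \varphi(t):=e^{-1/t^2}\sin(1/t),\quad\varphi(0):=0 .$$

Let $t_\nu=1/(\nu\pi)$ and $x_\nu=t_\nu\xi+\frac12t_\nu^2\eta(\xi)\in M$. Then $F_1(x_\nu)=F_0(x_\nu)$, so $K(F_1(x_\nu))=K(R(\xi))$.

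Let $N_\nu$ be the normal space to $M$ at $x_\nu$. By (3.4), for $y\in K(R(\xi))$ the function $yF_0$ equals $\frac12(\alpha(u)-r_y(u))$ on $M$. The form $r_y$ is nonnegative and vanishes at $t_\nu\xi$, so its gradient vanishes there. The differential of $yF_0|_M$ at $x_\nu$ is thus independent of $y$, which means that $\nabla F_0(x_\nu)^TL\subset N_\nu$. For large $\nu$ we obtain

$$\nabla F_1(x_\nu)^TL_0=N_\nu,\qquad \nabla F_1(x_\nu)^Tb\in N_\nu+\varphi'(t_\nu)\xi .$$

Here $\varphi'(t_\nu)\ne0$, and $\xi\notin N_\nu$ because $N_\nu\to V$. Hence $\partial(g\circ F_1)(x_\nu)$ has dimension greater than $\dim V$.

This subdifferential contains $\nabla F_1(x_\nu)^T\hat y$ for $\hat y\in\Phi\cap Y(0,0)$, and these vectors tend to $0$. So we can choose $v_\nu\to0$ in its relative interior. Then $\Xi(x_\nu,v_\nu)$ is a subspace of dimension less than $d$ and cannot converge to $U$. By Lemma 2.2, (S) fails. □

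**Corollary 3.6.** *Fix second-order data satisfying* (CQ) *and stationarity, and fix any one of the properties* (M), (C), (S). *The property holds for some $\mathcal C^2$ mapping with these data if and only if* (N) *holds. It holds for all such mappings if and only if* (N⁺) *holds. The same is true with $\mathcal C^\infty$ in place of $\mathcal C^2$.*

**Proof.** Combine Theorems 3.4 and 3.5. □

In particular, any condition on second-order data that guarantees (S) also guarantees (C) and an active manifold.

## 4 Quadratic max functions and universality

The construction in Theorem 3.5(b) uses a flat function. We now turn to a class in which the data determine $f$ completely. A *quadratic max function* is one of the form

$$f(x)=\max_{1\le i\le m}f_i(x),\qquad f_i(x)=\langle a_i,x\rangle+\tfrac12\langle x,Q_ix\rangle,$$

with every $Q_i$ symmetric positive definite and $0\in\operatorname{ri}\operatorname{co}\{a_1,\dots,a_m\}$. Such a function is strongly convex with minimizer $0$. Here $K$ is the unit simplex, $V=\operatorname{span}\{a_i\}$, and $U=\Xi(0,0)$ is the critical subspace. The *defect*

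$$\kappa:=\dim Y(0,0)=m-1-\dim V$$

counts the affine dependences among the $a_i$. If $\kappa=0$ or $d=0$, then (N⁺) holds.

**Proposition 4.1.** *For quadratic max functions with rational data,* (N) *and* (N⁺) *can be decided in polynomial time. For fixed $a_1,\dots,a_m$, the tuples $(Q_1,\dots,Q_m)$ satisfying* (N) *but not* (N⁺) *lie in a proper algebraic set.*

**Proof.** Write $r_i(\xi)=\alpha(\xi)-\langle a_i,\eta(\xi)\rangle-\langle\xi,Q_i\xi\rangle$ on $U$, and $I_0=\{i\mid r_i\equiv0\}$. By Lemma 3.3, (N) asks for $\alpha,\eta$ such that all $r_i\ge0$ and $0$ is interior to $\operatorname{co}\{a_i\mid i\in I_0\}$ in $V$. When $d\ge1$, (N⁺) asks further that $|I_0|=\dim V+1$ and that the remaining $r_i$ be positive definite.

Take a rational basis $\xi_1,\dots,\xi_d$ of $U$ and solve the linear program

$$\text{minimize }\beta\text{ over }(\zeta,\beta)\in V\times\mathbb R\ \text{ subject to }\ \langle a_i,\zeta\rangle+\sum_j\langle\xi_j,Q_i\xi_j\rangle\le\beta\ \text{ for all }i.$$

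Under (N), the point $(\sum_j\eta(\xi_j),\sum_j\alpha(\xi_j))$ is feasible with slacks $\sum_jr_i(\xi_j)$. Its active set is therefore $I_0$, and the interior condition makes it the only solution.

The test is thus as follows. Find the active set $J$ at an optimal solution and check the interior condition for $J$. Solve the linear equations $r_i\equiv0$, $i\in J$, for $\alpha$ and $\eta$; they have at most one solution. Then check that all $r_i$ are positive semidefinite. These steps all succeed exactly when (N) holds, and (N⁺) can then be read off.

If (N) holds and (N⁺) fails, then $d\ge1$. Choose $J\subset I_0$ indexing an affine basis of $V$. Some $r_i$ with $i\notin J$ is singular. Writing $a_i=\sum_{j\in J}\gamma_ja_j$ with $\sum\gamma_j=1$, we see that $r_i$ is the form of $\sum\gamma_jQ_j-Q_i$ on $U$. Its determinant is a nonzero polynomial in the matrices, and there are finitely many pairs $(J,i)$. □

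The rest of this section explores the cases that these tests leave open. We use the familiar device of computing a polynomial through quadratic equations.

**Definition 4.2.** *A* scheme *with input $u\in\mathbb R^d$ consists of $k\ge1$ assignments*

$$z_j=q_j(u,z_1,\dots,z_{j-1}),\qquad j=1,\dots,k,$$

*where each $q_j$ is a polynomial of degree at most two without constant term, together with a quadratic form $q_*(u,z)$. Its* output *is the polynomial $h(u)=q_*(u,z(u))$, which is required to be $O(|u|^3)$.*

Given a scheme, let $x=(u,z)$, let $c_j=z_j-q_j$ and $c_0=-(c_1+\dots+c_k)$, and define

$$f(x):=\max\{c_0(x),c_1(x),\dots,c_k(x),q_*(x)\}+\tfrac\mu2|x|^2.\tag{4.1}$$

Here $\mu$ is any number exceeding the norms of the Hessians of the $c_j$ and of $q_*$.

**Proposition 4.3.** *The function* (4.1) *is a quadratic max function with $\kappa=1$ and $\dim U=d$. It satisfies* (N), *and $f''_{0,0}=\mu|\cdot|^2+\delta_U$. If $h\le0$ near $0$, then* (M) *holds. Otherwise* (S) *fails.*

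**Proof.** The gradients of $c_1,\dots,c_k$ at $0$ are linearly independent, since the assignments are triangular. Together with $\nabla c_0(0)$ they are the vertices of a $k$-simplex with barycenter $0$, while $\nabla q_*(0)=0$. So $\dim V=k$, $m=k+2$ and $\kappa=1$. The set

$$M:=\{x\mid c_1(x)=\dots=c_k(x)=0\}=\{(u,z(u))\mid u\in\mathbb R^d\}$$

is an analytic manifold with $T_0M=U$.

Parametrize $M$ over $U$ as $\xi+\frac12\eta(\xi)+O(|\xi|^3)$, with $\eta:U\to V$ quadratic. Along $M$, each of the $k+2$ quadratics in (4.1) equals $\frac\mu2|\xi|^2+O(|\xi|^3)$. Comparing second-order terms gives $r_i\equiv0$ for all $i$, with $\alpha=\mu|\cdot|^2$. Lemma 3.3 yields (N) and the formula for $f''_{0,0}$.

If $h\le0$ near $0$, then $c_0,\dots,c_k$ are all active on $M$ near $0$. Apply Lemma 2.3 with $\Phi$ the corresponding face of the unit simplex.

Otherwise there are $u_\nu\to0$ with $h(u_\nu)>0$. At $x_\nu=(u_\nu,z(u_\nu))$ only $q_*$ is active. So $f$ is smooth near $x_\nu$, its gradients $v_\nu$ there tend to $0$, and $\Xi(x_\nu,v_\nu)$ is the whole space. Since $k\ge1$, Lemma 2.2 rules out (S). □

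The same alternative holds for the ordinary nonlinear program of minimizing $\beta$ subject to $f_i(x)\le\beta$ for all $i$, with the $f_i$ from (4.1). In the first case, apply Lemma 2.3 to the graph of $f|_M$ and the face on which the multiplier of the $q_*$ constraint vanishes. In the second, the cone $\Xi$ at $(x_\nu,f(x_\nu))$ for the subgradient $(v_\nu,0)$ is a hyperplane, of dimension $d+k>d$. The lower bounds for (S) below therefore also apply to convex quadratic constraints under Slater's condition.

We shall need the following form of quantifier elimination [2, Thm. 14.16].

> **(QE)** Consider an existential formula with $N\ge1$ quantified variables, at most three free variables, and real polynomials of degree at most $e$, where $e\ge2$. It is equivalent to a quantifier-free formula whose polynomials have degree at most $e^{O(N)}$. If the original coefficients are integers of at most $b$ bits, the new ones can be taken to be integers of at most $b\,e^{O(N)}$ bits. The implied constants are absolute.

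**Lemma 4.4.** *For $N\ge1$ and $e\ge2$ there is a power of two $G=e^{O(N)}$ with the following property. Let $p$ be a real polynomial on $\mathbb R^N$ of degree at most $e$, and consider the polynomial*

$$h(\tau,\omega):=\tau^{2G}(\tau^2-|\omega|^2)-\big[\tau^{2e}p(\omega/\tau^2)\big]^2\quad\text{on }\mathbb R\times\mathbb R^N.\tag{4.2}$$

*Then $h\le0$ near $0$ if and only if $p$ has no real zero.*

**Proof.** If $p(w)=0$, then $h(\tau,\tau^2w)>0$ for small $\tau\ne0$.

Suppose $p$ has no real zero, and let $\psi(s)=\min_{|w|\le s}p(w)^2>0$. By (QE), the set

$$\{(s,t)\mid\exists w:\ |w|^2\le s^2,\ p(w)^2\le t\}$$

is described by finitely many nonzero polynomials of degree at most $D=e^{O(N)}$, with $D$ independent of $p$. Each $(s,\psi(s))$ is a boundary point, so one of these polynomials vanishes there. After division by a power of $t$, it gives an equation

$$\sum_jb_j(s)\psi(s)^j=0,\qquad b_0\not\equiv0,\quad\deg b_j\le D.$$

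The function $\psi$ is bounded, and $|b_0(s)|$ is bounded away from zero for large $s$. Hence $\psi(s)\ge cs^{-D}$ for large $s$, with some $c>0$.

Take $2G\ge4e+D$. If $|\omega|\ge|\tau|$, then $h\le0$. If $|\omega|<|\tau|$ and $\tau$ is small, then $|\omega/\tau^2|<1/|\tau|$, and the square in (4.2) is at least $c|\tau|^{4e+D}\ge\tau^{2G+2}$. Again $h\le0$. □

The polynomial (4.2) is the output of a scheme. The bracket is the homogenization of $p$ of degree $e$, evaluated at $(\tau^2,\omega)$, and it can be computed monomial by monomial. Repeated squaring gives $\tau^G$, and then $\tau^{G+1}$ and the $\tau^G\omega_j$. Finally $h$ is a signed sum of squares of these quantities.

**Theorem 4.5.** *Let $\Theta$ be any semialgebraic subset of $[-1,1]^l$. There are quadratic max functions $f_\theta$, $\theta\in[-1,1]^l$, such that:*

(a) *the vectors $a_i$ are independent of $\theta$, and the matrices $Q_i$ are affine in $\theta$;*

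(b) *$\kappa=1$, $d=2$, condition* (N) *holds, and $(f_\theta)''_{0,0}$ is independent of $\theta$;*

(c) *property* (M) *holds for $\theta\in\Theta$, while* (S) *fails for $\theta\notin\Theta$.*

**Proof.** By a theorem of Motzkin [12], every semialgebraic subset of $\mathbb R^l$ is the projection of an algebraic subset of $\mathbb R^{l+1}$. So there is a polynomial $p(\theta,w)$, with $w\in\mathbb R$, such that $\theta\in\Theta$ exactly when $p(\theta,\cdot)$ has no real zero. Let $e\ge2$ bound its total degree, and form (4.2) for $p(\theta,\cdot)$ with $N=1$. The exponent $G$ does not depend on $\theta$.

The bracket is now the homogenization of $p$ evaluated at $(\tau^2,\theta\tau^2,\omega)$. We can therefore use a scheme in which $\theta$ occurs only in the assignments $z_j=\theta_j\tau^2$, $j=1,\dots,l$. Choose one $\mu$ for the whole cube, and apply Lemma 4.4 and Proposition 4.3. □

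A simpler scheme gives a quantitative bound that needs no complexity-theoretic hypothesis.

**Proposition 4.6.** *Let $k\ge1$. Suppose a finite Boolean combination of polynomial inequalities in the data $(a_i,Q_i)$ characterizes* (S) *among the quadratic max functions on $\mathbb R^{2k+1}$ with $\kappa=d=1$. Then one of its polynomials has degree at least $2^k$. The same holds for* (C) *and* (M).

**Proof.** With input $\tau$, use the $2k$ assignments

$$s_1=\tau^2,\quad t_1=\theta_1\tau^2,\qquad s_{j+1}=s_j^2,\quad t_{j+1}=t_j^2\quad(j<k),$$

and $q_*=t_k^2-\theta_2s_k^2$, for $\theta\in[-1,1]^2$. The output is $(\theta_1^{2^k}-\theta_2)\tau^{2^{k+1}}$. With a common $\mu$ the data are affine in $\theta$, and each of the three properties holds exactly when $\theta_2\ge\theta_1^{2^k}$.

Restrict the polynomials of the criterion to this family. One of the nonzero restrictions must vanish at infinitely many points of the curve $\theta_2=\theta_1^{2^k}$. It is then divisible by $\theta_2-\theta_1^{2^k}$. □

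## 5 Decision problems for proximal mappings

In this section the data are rational and written in binary, and reductions are polynomial-time many-one reductions. The class $\exists\mathbb R$ consists of the problems reducible to deciding existential sentences over the reals. The class $\forall\mathbb R$ consists of their complements and contains coNP. Deciding whether an integer polynomial of degree at most four has a real zero is $\exists\mathbb R$-complete; see [21]. We also use the NP-complete problems PARTITION and INDEPENDENT SET [5]. The problem PosSLP [1] asks whether the integer computed from $1$ by a given straight-line program with operations $+,-,\times$ is positive.

**Theorem 5.1.** *Consider any property that is implied by* (M) *and implies* (S). *Deciding it for quadratic max functions that have $\kappa=1$ and satisfy* (N) *is*

(a) *$\forall\mathbb R$-hard;*

(b) *coNP-hard under the further restriction $d=2$;*

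(c) *PosSLP-hard under the further restriction $d=1$.*

**Proof.** (a) For a quartic $p$ in $N$ variables, the scheme for (4.2) has polynomial size, because $\log G=O(N)$. By Lemma 4.4 and Proposition 4.3, the property holds for (4.1) exactly when $p$ has no real zero.

For (b) and (c), consider a straight-line program with rational constants computing a polynomial $\chi(t)$. We convert it to a scheme with input $(\tau,\omega)$ by representing each intermediate value, at $t=\omega/\tau$, as a fraction. A constant $c$ is represented by the pair $(c\tau^2,\tau^2)$, and $t$ by $(\omega\tau,\tau^2)$. From pairs $(z_1,z_1')$ and $(z_2,z_2')$, the product is represented by $(z_1z_2,z_1'z_2')$, and the sum or difference by $(z_1z_2'\pm z_2z_1',z_1'z_2')$.

Let $q_*$ be the product of the two members of the last pair. The output is a homogeneous polynomial

$$h(\tau,\omega)=\tau^{2j}\chi(\omega/\tau)\quad\text{for some }j\ge2 .$$

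So the property holds exactly when $\chi\le0$ on $\mathbb R$. If the program does not involve $t$, we omit the input $\omega$ and get $d=1$. Taking $\chi=1-\beta$ for an integer $\beta$ given by a straight-line program proves (c).

For (b) we use Chebyshev polynomials, a source of hard univariate instances in Perrucci and Sabia [16], following Plaisted [17]. Given positive integers $b_1,\dots,b_N$, PARTITION asks for signs $\sigma_i=\pm1$ with $\sum b_i\sigma_i=0$. Let $B=\sum b_i$ and

$$p(w):=\Big(\sum_ib_iw_i\Big)^2+B^2\sum_i(1-w_i^2)^2 .$$

Let $L$ be the least power of two with $L\ge12NB$, and put

$$\chi(t):=\tfrac12-p\big(T_1(t),T_L(t),\dots,T_{L^{N-1}}(t)\big),$$

where $T_j(\cos\phi)=\cos j\phi$. Since $T_{2j}=2T_j^2-1$, a program of polynomial length computes $\chi$.

Suppose there is no partition. For any $w$, a nearest sign vector $\sigma$ satisfies $|w_i-\sigma_i|\le|1-w_i^2|$. Hence

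$$1\le\Big|\sum b_i\sigma_i\Big|\le\Big|\sum b_iw_i\Big|+B\max_i|1-w_i^2|\le\sqrt{2p(w)},$$

and $\chi\le0$ everywhere.

Suppose instead that $\sigma_i=(-1)^{\epsilon_i}$ is a partition, with $\epsilon_i\in\{0,1\}$. Take $t=\cos\big(\pi\sum_j\epsilon_jL^{1-j}\big)$. As $L$ is even, the numbers $w_i=T_{L^{i-1}}(t)\in[-1,1]$ satisfy $|w_i-\sigma_i|\le\pi/(L-1)$. Thus

$$p(w)\le\frac{5NB^2\pi^2}{(L-1)^2}<\frac12,$$

and $\chi(t)>0$. □

The bound in (a) is exact for the properties studied in [18]. The proof removes quantifiers of the type "for all sufficiently small $\varepsilon$" by substituting doubly exponentially small numbers. For such quantifiers and their elimination see [3] and [22].

**Theorem 5.2.** *For quadratic max functions, deciding whether $P_\lambda$ is strictly differentiable at the minimizer, and deciding whether it is $\mathcal C^1$ near the minimizer, are both $\forall\mathbb R$-complete. They remain so under the restriction $\kappa=1$.*

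**Proof.** These are properties (S) and (C), so hardness is Theorem 5.1(a). For membership let $P=P_1$, and consider the inequality

$$|P(x+a+b)-P(x+a)-P(x+b)+P(x)|\le\delta|b| .\tag{5.1}$$

We claim that (S) holds if and only if, for every $\delta>0$, there is $\rho>0$ such that (5.1) holds whenever $|x|,|a|,|b|\le\rho$. Necessity follows from the definition of strict differentiability. Conversely, (5.1) gives $\|\nabla P(x+a)-\nabla P(x)\|\le\delta$ when both Jacobians exist. So the Jacobians have a limit at $0$, which for a Lipschitz mapping is strict differentiability [6, Lemma 2.9].

By the same argument and uniform continuity, (C) holds if and only if there is $\varepsilon>0$ such that, for every $\delta>0$, there is $\rho>0$ for which (5.1) holds whenever $|x|\le\varepsilon$ and $|a|,|b|\le\rho$.

In either case let $Z$ be the set of positive triples $(\varepsilon,\delta,\rho)$ for which (5.1) is violated in the indicated range. The relation $x'=P(x)$ says that there are $y$ in the unit simplex and $\beta\in\mathbb R$ with

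$$f_i(x')\le\beta,\qquad y_i(\beta-f_i(x'))=0\quad\text{for all }i,\qquad x'+\sum_iy_i\nabla f_i(x')=x .$$

Thus $Z$ has an existential description of polynomial size and bounded degree. By (QE), it also has a quantifier-free description by integer polynomials whose degrees and coefficient bit sizes are at most $D=2^s$. Here $s$ can be taken to be a fixed polynomial in the input length.

Membership in $Z$ is monotone in each variable. So the property fails exactly when $(\varepsilon,\delta,\rho)\in Z$ for $\varepsilon$ sufficiently small, then $\delta$ sufficiently small, then $\rho$ sufficiently small. In this regime a nonzero polynomial has the sign of its lowest term, with terms ordered first by the exponent of $\rho$, then of $\delta$, then of $\varepsilon$.

It has the same sign at

$$\varepsilon=2^{-2D},\qquad\delta=\varepsilon^{2D},\qquad\rho=\delta^{2D}.$$

Indeed, this substitution sends distinct monomials to distinct powers of $\varepsilon$, in the same order. The lowest term dominates because $2^D\varepsilon/(1-\varepsilon)<1$.

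The three numbers arise from $\frac12$ by $3(s+1)$ squarings. Adding these equations to the existential description of $Z$ expresses failure of the property by an existential sentence of polynomial size. □

It remains to consider (D), the necessary condition for (S) given in [18, Thm. 4.7].

**Theorem 5.3.** *For quadratic max functions, deciding whether $P_\lambda$ is differentiable at the minimizer is coNP-complete, even under the restriction $d=2$. Differentiability always holds if $d\le1$, and it can be decided in polynomial time for each fixed $\kappa$.*

**Proof.** For $y\in Y(0,0)$ let $H_y$ be the form of $\sum y_iQ_i$ on $U$. By (2.2) and the dominance lemma, (D) holds exactly when some $H_{\hat y}$ dominates all the others. This is automatic for $d\le1$.

In general, use linear programming to find $\hat y$ maximizing $\sum_jH_y(\xi_j)$ for a basis $\xi_1,\dots,\xi_d$ of $U$. A dominating form, if there is one, must equal $H_{\hat y}$. So failure of (D) is certified by a vertex $y$ of $Y(0,0)$ for which $H_{\hat y}-H_y$ is not positive semidefinite. This gives membership in coNP. For fixed $\kappa$, the at most $\binom m\kappa$ vertices can be listed.

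For hardness we start from the problem of deciding whether $t\ge s^2$ on a polytope, where $s$ and $t$ are affine functions. Its hardness is due to Pardalos and Vavasis [15]. We include a reduction modeled on that of Matsui [10].

Given a graph on $\{1,\dots,N\}$ with edge set $E$ and a positive integer $k$, let $\Pi$ be the full-dimensional polytope of points $p=(w,W)$ with

$$0\le w_i\le1,\qquad 0\le W_{ij}\le1,\qquad W_{ij}\ge w_i+w_j-1\qquad(j<i).$$

With $B=N+9$, put

$$\ell=\sum_{ij\in E}W_{ij}-\sum_iw_i+k-\tfrac12,\qquad s=\sum_iB^iw_i,$$

$$t=\ell+\sum_iB^{2i}w_i+2\sum_{j<i}B^{i+j}W_{ij}.$$

An independent set of size $k$ gives a binary point, with $W_{ij}=w_iw_j$, at which $t-s^2=-\frac12$.

Suppose there is no such set. For $p\in\Pi$ let $\epsilon_i=\min\{w_i,1-w_i\}$. Then $w_i(1-w_i)\ge\epsilon_i/2$ and $W_{ij}-w_iw_j\ge-\epsilon_i$, so

$$t-s^2-\ell\ \ge\ \sum_i\epsilon_iB^{2i}\Big(\frac12-\frac2{B-1}\Big)\ \ge\ N\sum_i\epsilon_i .$$

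Let $X=\{i\mid w_i>\frac12\}$, and let $e(X)$ be the number of edges within $X$. Deleting one endpoint of each such edge leaves an independent set, so $|X|-e(X)\le k-1$. For $i,j\in X$ we have $W_{ij}\ge1-\epsilon_i-\epsilon_j$. Hence

$$\ell\ \ge\ e(X)-|X|+k-\tfrac12-N\sum_i\epsilon_i\ \ge\ \tfrac12-N\sum_i\epsilon_i .$$

Thus $t\ge s^2$ on $\Pi$ exactly when there is no independent set of size $k$.

We now realize $\Pi$ as a set of multipliers. Scale the slack functions of its defining inequalities so that their sum is less than $1$ on $\Pi$, and adjoin $1$ minus that sum. This gives affine functions $\sigma_1,\dots,\sigma_L$ that sum to $1$, span all affine functions of $p$, and are positive on $\operatorname{int}\Pi$. Let $a_1,\dots,a_L$ be the columns of a rational matrix with independent rows whose kernel is the linear span of the range of $\sigma=(\sigma_1,\dots,\sigma_L)$. Then

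$$\Big\{y\ge0\ \Big|\ \sum y_i=1,\ \sum y_ia_i=0\Big\}=\sigma(\Pi),$$

and this set contains a strictly positive vector. By linear algebra, choose rational quadratic forms $q_i$ on $\mathbb R^2$ with

$$\sum_i\sigma_i(p)\,q_i(u)=-\big(u_1^2+2s(p)u_1u_2+t(p)u_2^2\big)\quad\text{for all }p .$$

For $\mu$ exceeding the norms of the matrices of these forms,

$$f(u,z):=\max\Big\{0,\ \max_i\big[\langle a_i,z\rangle+\tfrac12q_i(u)\big]\Big\}+\tfrac\mu2\big(|u|^2+|z|^2\big)$$

is a quadratic max function with $U=\mathbb R^2\times\{0\}$, and it can be constructed in polynomial time. Its multiplier set is the convex hull of $\sigma(\Pi)$ and the vertex $y^0$ that puts all weight on the piece $0$.

In the direction $u=(1,0)$ the only maximizer in (2.2) is $y^0$. So (D) holds exactly when $y^0$ is a maximizer in every direction of $U$. This means that $u_1^2+2s(p)u_1u_2+t(p)u_2^2$ is positive semidefinite for every $p\in\Pi$, that is, $t\ge s^2$ on $\Pi$. □

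## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen, On the complexity of numerical analysis, *SIAM J. Comput.* 38 (2009), 1987–2006.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] P. Bürgisser and F. Cucker, Exotic quantifiers, complexity classes, and complete problems, *Found. Comput. Math.* 9 (2009), 135–170.

[4] D. Drusvyatskiy and A. S. Lewis, Optimality, identifiability, and sensitivity, *Math. Program.* 147 (2014), 467–498.

[5] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[6] H. Gfrerer, On strict proto-differentiability of set-valued mappings, arXiv:2411.01346, 2024.

[7] H. Gfrerer and B. S. Mordukhovich, Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions, *SIAM J. Optim.* 25 (2015), 2081–2119.

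[8] N. T. V. Hang and M. E. Sarabi, A chain rule for strict twice epi-differentiability and its applications, arXiv:2209.01489, 2022.

[9] N. T. V. Hang and M. E. Sarabi, A fresh look into variational analysis of $\mathcal C^2$-partly smooth functions, arXiv:2411.00655, 2024.

[10] T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Global Optim.* 9 (1996), 113–119.

[11] R. Mifflin, L. Qi and D. Sun, Properties of the Moreau-Yosida regularization of a piecewise $C^2$ convex function, *Math. Program.* 84 (1999), 269–281.

[12] T. S. Motzkin, The real solution set of a system of algebraic inequalities is the projection of a hypersurface in one more dimension, *Inequalities II*, O. Shisha (ed.), Academic Press, New York, 1970, 251–254.

[13] K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Program.* 39 (1987), 117–129.

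[14] W. Ouyang and A. Milzarek, Variational properties of decomposable functions. Part I: Strict epi-calculus and applications, arXiv:2311.07267, 2023.

[15] P. M. Pardalos and S. A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim.* 1 (1991), 15–22.

[16] D. Perrucci and J. Sabia, Real roots of univariate polynomials and straight line programs, *J. Discrete Algorithms* 5 (2007), 471–478.

[17] D. A. Plaisted, New NP-hard and NP-complete polynomial and integer divisibility problems, *Theoret. Comput. Sci.* 31 (1984), 125–138.

[18] R. A. Poliquin and R. T. Rockafellar, Second-order nonsmooth analysis in nonlinear programming, *Recent Advances in Nonsmooth Optimization*, D. Du, L. Qi and R. Womersley (eds.), World Scientific, 1995.

[19] R. A. Poliquin and R. T. Rockafellar, Prox-regular functions in variational analysis, *Trans. Amer. Math. Soc.* 348 (1996), 1805–1838.

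[20] R. A. Poliquin and R. T. Rockafellar, Generalized Hessian properties of regularized nonsmooth functions, *SIAM J. Optim.* 6 (1996), 1121–1137.

[21] M. Schaefer and D. Štefankovič, Fixed points, Nash equilibria, and the existential theory of the reals, *Theory Comput. Syst.* 60 (2017), 172–193.

[22] M. Schaefer and D. Štefankovič, Beyond the existential theory of the reals, *Theory Comput. Syst.* 68 (2024), 195–226.

[23] Y. Wang, J. Ma and S. Fattahi, On the absence of identifiable manifolds in finite-max composite optimization, arXiv:2608.16684, 2026.
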